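\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tl}{\underline{\Theta}}
\newcommand{\Tu}{\overline{\Theta}}

\title{Heavy-traffic delay in equally saturated networks\\ of fixed-cycle intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heavy-traffic delay in networks of $N$ fixed-cycle traffic lights with turning traffic. The networks have single-lane discharge, Markov routing and a common degree of saturation $\rho$. They may contain loops, but must have comparable green times, input variances of Poisson order, few revisits and no shortcuts. Let $I_v$ be the variance-to-mean ratio of the input to light $v$ when all lights are saturated. Decomposition into isolated lights predicts that $1-\rho$ times the mean total queue tends to $\frac12\sum_v I_v$ as $\rho\uparrow1$. We prove that the true order is $\sum_v I_v\log^{3/2}(\ee+1/I_v)$, with constants independent of $N$ and a loss of at most a factor $\log\log N$ in the upper bound. When the $I_v$ are small and of a common order there is no loss, and we obtain an asymptotic equality in terms of one sequence that is the same for all networks. On a long arterial in heavy traffic, trips that pass $\ell$ lights on average are delayed of the order of $(\log\ell)^{3/2}$ times as long as at one isolated light. The exponent comes from the up-right matching problem in the plane.
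\end{abstract}

\section{Introduction}

A traffic light that works close to capacity releases almost the same number of vehicles in every cycle, however irregular its input. The next light therefore sees smoother traffic, while vehicles that turn in and out restore part of the randomness. The isolated fixed-cycle traffic-light (FCTL) queue is well understood \cite{darroch,vl,webster}. With Poisson arrivals and degree of saturation $\rho$, its mean length behaves as $1/(2(1-\rho))$ when $\rho\uparrow1$. We look for the counterpart of this formula in networks whose lights are equally saturated, as happens when green times are proportional to flows.

Existing answers are approximations. Newell \cite{newell} argued that, without turning traffic, the random delay on an arterial is essentially that of its critical intersection. The Highway Capacity Manual \cite{hcm} corrects the isolated formula with an upstream filtering factor. Boon and van Leeuwaarden \cite{bvl}, whose paper is our starting point, solved the FCTL queue with arbitrary correlations within a cycle. In the tradition of \cite{whitt}, they then decomposed a network into such queues, treating successive cycles of each stream as independent. Their simulations show excellent accuracy at moderate load, and an underestimate at high load when there is side traffic. Diffusion theory \cite{gz} does not settle the matter either. It leads to a reflected Brownian motion of high dimension, which lacks the product form of \cite{hw} already for an arterial.

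\vspace{.3cm}
\noindent{\bf Main result.} We consider $N$ single-lane queues with Markov routing and arbitrary offsets and travel times, under the regularity conditions of Section~\ref{sec:model}. Let $I_v$ be the variance-to-mean ratio of the number of arrivals per cycle at queue $v$ when all queues are saturated. Let $\Theta$ be any limit point, as $\rho\uparrow1$, of $1-\rho$ times the mean total queue length. For acyclic networks the decomposition of \cite{bvl} gives the value $\frac12\sum_vI_v$. We prove that
\begin{equation}\label{eq:intro}
\Theta\ \gtrsim\ \sum_v I_v\log^{3/2}(\ee+1/I_v),
\end{equation}
and that the reverse inequality holds up to a factor $\log\log N$ (Theorem~\ref{thm:order}). The constants depend on a regularity parameter only, and not on the size or layout of the network.

Suppose further that the average $\bar I$ of the $I_v$ tends to zero, and that the queues with $I_v$ above a fixed multiple of $\bar I$ carry a vanishing part of $\sum_vI_v$. Then
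\begin{equation}\label{eq:intro2}
\Theta\sim\tfrac14K(\lceil1/\bar I\rceil)\sum_vI_v ,
\end{equation}
where $K(m)$ is a universal sequence of order $(\log m)^{3/2}$ (Theorem~\ref{thm:sharp}). Hence decomposition can underestimate the delay by an arbitrarily large factor, even on a line of identical intersections. In all these statements the limit $\rho\uparrow1$ is taken first. The proof has two parts.

\vspace{.3cm}
\noindent{\bf Fluctuations along one street.} A queue forms when an excess of vehicles accumulates along some staircase in the space-time diagram of a street. The worst staircase collects $(\log m)^{3/4}$ standard deviations when there are $m$ lights. This is the Gaussian form of the up-right matching theorem of Shor \cite{shor}, Leighton and Shor \cite{ls} and Rhee and Talagrand \cite{rt}. Balancing this excess against spare capacity squares the logarithm. The same mechanism was found for hash tables by Bender, Kuszmaul and Kuszmaul \cite{bkk}. Braverman and Kuszmaul \cite{bk} derived from it the amortized cost $x\log^{3/2}x$ of linear probing at load $1-1/x$, which is the closest earlier result that we know. We need the staircase estimate for unequal weights, and with control of its growth from one scale to the next.

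\vspace{.3cm}
\noindent{\bf From streets to networks.} Streets exchange vehicles, and their inputs depend on the state of the whole network. We show that a decomposition is nevertheless valid if its building blocks are street segments instead of intersections (Theorem~\ref{thm:segments}). The lower bound uses only the mean amount of unused green time outside a segment. The upper bound is an average of last-passage times over routes, and extends the familiar representation for queues in series \cite{gw}.

\vspace{.3cm}
\noindent{\bf Outline of the paper.} Section~\ref{sec:model} contains the model and an example. Section~\ref{sec:street} treats the staircase problem. In Section~\ref{sec:net} we derive the network theorems and apply them to an arterial and a grid. Section~\ref{sec:concl} concludes, and two calculations are carried out in the appendices.

\section{FCTL networks with turning traffic}\label{sec:model}

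\subsection{Model description}

There are $N$ queues, each with its own light and unlimited waiting room.

\begin{assumption}[Single-lane assumption]\label{a1}
Time is slotted, and all lights have a cycle of $c$ slots. Light $v$ is green during $g_v\ge1$ consecutive slots per cycle, with an arbitrary offset. If $Y_v(t)$ vehicles arrive in slot $t$, the queue length satisfies
\[
X_v(t)=\big(X_v(t-1)+Y_v(t)-\mathbf 1\{v\text{ is green in slot }t\}\big)^+ .
\]
\end{assumption}

The FCTL rule of \cite{bvl} lets several vehicles cross in one slot once the queue has cleared. The two rules coincide when at most one vehicle arrives in each green slot.

\begin{assumption}[Routing assumption]\label{a2}
A vehicle that leaves queue $u$ is sent to queue $v$ with probability $p_{uv}$, independently of everything else, and arrives there after a fixed positive number of slots. It leaves the network with probability $p_{u0}=1-\sum_vp_{uv}$. The matrix $P=(p_{uv})$ has spectral radius less than one.
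\end{assumption}

\begin{assumption}[Equal-saturation assumption]\label{a3}
Potential external arrivals are independent between queues and i.i.d.\ over cycles, with arbitrary dependence within a cycle. Their number per cycle at queue $v$ has mean $a_v\ge0$, variance $\tau_v$ and a finite fourth moment, and
\begin{equation}\label{eq:traffic}
g_v=a_v+\sum_ug_up_{uv}.
\end{equation}
Each potential arrival takes place, independently, with probability $\rho=1-\delta<1$.
\end{assumption}

The flow through queue $v$ is thus $\rho g_v$ vehicles per cycle, of which a fraction $q_{vu}=g_up_{uv}/g_v$ comes from queue $u$. Define
\begin{equation}\label{eq:I}
I_v=\frac{\tau_v}{g_v}+\sum_uq_{vu}(1-p_{uv}),\qquad S=\sum_vI_v,\qquad \bar I=S/N.
\end{equation}
Call $u\to v$ a \emph{through arc} if $u$ is the only queue with $p_{uv}>\frac12$. The through arcs divide the queues into disjoint directed paths and circuits, which we call \emph{streets}. A street may consist of one queue.

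\begin{assumption}[Regularity assumption]\label{a4}
For some $\Lambda\ge1$:
\begin{itemize}
\item[(i)] $g_u\le\Lambda g_v$ and $a_v/\Lambda\le\tau_v\le\Lambda a_v$ for all $u,v$;
\item[(ii)] a vehicle at $v$ visits $v$ at most $\Lambda$ times on average, that is, $(\Id-P)^{-1}_{vv}\le\Lambda$;
\item[(iii)] there are no shortcuts: no queue feeds two different queues of the same street.
\end{itemize}
\end{assumption}

Conditions (ii) and (iii) are automatic in lines and trees. From now on every network satisfies Assumptions~\ref{a1}--\ref{a4}. The letter $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend on $\Lambda$ only. A constant $C_\eta$ may also depend on a parameter $\eta$.

The queue lengths and the positions of the traveling vehicles at the ends of cycles form a Markov chain. By its steady state we mean the Ces\`aro limit of its distributions from an empty start, which is shown to be a stationary distribution in Subsection~\ref{ss:prelim}. Let $\E[\bar X_v]$ be the steady-state mean length of queue $v$, averaged over a cycle. We study
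\[
\Tl=\liminf_{\rho\uparrow1}\,(1-\rho)\sum_v\E[\bar X_v],\qquad
\Tu=\limsup_{\rho\uparrow1}\,(1-\rho)\sum_v\E[\bar X_v].
\]
Throughout,
\[
\psi(y)=\log^{3/2}(\ee+y),\qquad \varphi(x)=x\psi(1/x),\qquad\varphi(0)=0 .
\]
The function $\psi$ is increasing and concave on $[0,\infty)$, and $\psi(yy')\lesssim\psi(y)+\psi(y')$.

\subsection{Motivating example}\label{ss:example}

Consider a line of $N$ lights with equal green times $g$. After each light a vehicle turns off with a small probability $1/\ell$, and Poisson side traffic makes up for the loss. Then $I_v\approx2/\ell$ at all lights but the first.

The following informal calculation shows what to expect. Take a stretch of about $\ell$ lights and a period of $T$ cycles. The spare capacity is $\delta gT$. The number of vehicles that turn in, minus the number that turn off, fluctuates by about $\sqrt{gT}$. Maximizing the difference over $T$ suggests a backlog of order $1/\delta$ for the stretch, in agreement with decomposition. However, the counting need not start at the same time at every light. Any starting times that increase downstream give a valid lower bound on the backlog. The best choice raises the fluctuation to $\sqrt{gT}(\log\ell)^{3/4}$, and the backlog to $(\log\ell)^{3/2}/\delta$.

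\section{The staircase problem for one street}\label{sec:street}

We first collect some properties of the staircase maximum, and then estimate it for equal and for unequal weights. All constants in this section are absolute.

\subsection{Preliminaries}

We use Gaussian concentration \cite[Chapter~5]{blm} in the following form. If $Z$ is the finite supremum of a separable centered Gaussian process with variances at most $\sigma^2$, then $\E\,\ee^{t(Z-\E Z)}\le\ee^{t^2\sigma^2/2}$ for all real $t$. In particular $\operatorname{Var}Z\le\sigma^2$, and any $n$ such suprema, independent or not, satisfy
\begin{equation}\label{eq:union}
\E\max_iZ_i\le\max_i\E Z_i+\sigma\sqrt{2\log n}.
\end{equation}

Let $B_1,B_2,\dots$ be independent standard Brownian motions. For a nonnegative vector $x=(x_1,\dots,x_m)$ with \emph{mass} $|x|=\sum_jx_j$, put
\begin{equation}\label{eq:kappa}
\kappa(x)=\Big(\E\max_{0\le s_1\le\dots\le s_m\le1}\ \sum_{j=1}^m\sqrt{x_j}\,B_j(s_j)\Big)^2,
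\qquad K(m)=\kappa(\tfrac1m,\dots,\tfrac1m).
\end{equation}
If the $s_j$ range over a fixed interval of length $h$, the expected maximum is $\sqrt{h\kappa(x)}$.

The function $\kappa$ is homogeneous of degree one and ignores zero entries. By writing a Brownian motion as a sum of two independent ones, we see that $\sqrt\kappa$ is subadditive and, by Jensen's inequality, nondecreasing in each entry. Merging two neighboring entries amounts to imposing $s_j=s_{j+1}$, and so does not increase $\kappa$. Hence $\kappa(x)\ge2|x|/\pi$, the sequence $mK(m)$ is nondecreasing, and $K(lm)\ge K(m)$ for integers $l\ge1$.

Let $r\ge1$ be an integer. Rounding the entries up to multiples of $|x|/(rm)$ and splitting them into pieces of that size gives
\begin{equation}\label{eq:split}
\kappa(x)\le(1+1/r)\,|x|\,K((r+1)m)\qquad\text{if $x$ has at most $m$ entries.}
\end{equation}
If all entries are at most $y$, merging them into groups of mass between $ry$ and $(r+1)y$ gives
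\begin{equation}\label{eq:merge}
\kappa(x)\ge l\,r\,y\,K(l)\qquad\text{whenever } l=\lfloor |x|/((r+1)y)\rfloor\ge1 .
\end{equation}

Next, let $J$ be a set of indices and let $R_1,\dots,R_n$ be the maximal intervals of indices outside $J$. Choose $h_0,\dots,h_n\ge0$ with sum one. For $j\in J$, let $o_j$ be the sum of the $h_i$ over the intervals $R_i$ to the left of $j$. First optimize the terms in $J$ over times $s_j=o_j+s_j'$, with $s'$ nondecreasing in $[0,h_0]$. This yields $\sqrt{h_0\kappa(x_J)}$ on average. It leaves a time interval of length $h_i$ for each $R_i$, whose position is independent of the Brownian motions in $R_i$. These intervals yield $\sum_i\sqrt{h_i\kappa(x_{R_i})}$. Optimizing over the $h_i$ proves the following.

\begin{lemma}\label{lem:nest}
For every $J$ we have $\kappa(x)\ge\kappa(x_J)+\sum_i\kappa(x_{R_i})$.
\end{lemma}

\subsection{Equal weights}

The first assertion below is the Gaussian version of the theorem in \cite{ls,rt,shor}, and we claim no novelty for it. Appendix~\ref{app:K} contains a short proof that also gives the second assertion.

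\begin{lemma}\label{lem:K}
We have $K(m)\asymp\psi(m)$. Moreover, $K(m')/K(m)\to1$ when $m\to\infty$ and $m'/m$ stays in a compact subset of $(0,\infty)$.
\end{lemma}

\subsection{Unequal weights}

Let $|x|=1$ and $y_i=2^{-2^i}$ for $i\ge0$. Say that $x_j$ has class $i$ if $y_{i+1}<x_j\le y_i$, so that $\psi(1/x_j)\asymp2^{3i/2}$. If $\mu_i$ is the total mass of class $i$, then
\[
\sum_j\varphi(x_j)\asymp1+\sum_i2^{3i/2}\mu_i .
\]

For an upper bound, note that the entries below $m^{-2}$ and a possible entry above $\frac12$ contribute at most $2$ to $\sqrt{\kappa(x)}$. The other entries fall into $O(\log\log(m+15))$ classes. Class $i$ has at most $1/y_{i+1}$ entries, so by \eqref{eq:split} and Lemma~\ref{lem:K} it contributes $O((2^{3i/2}\mu_i)^{1/2})$. The Cauchy--Schwarz inequality gives $\kappa(x)\lesssim\log\log(m+15)\sum_j\varphi(x_j)$.

For a lower bound, keep only the even classes or only the odd classes, whichever carry more of $\sum_i2^{3i/2}\mu_i$, and delete all other entries. For each kept class $i$, consider the maximal intervals of entries of class at least $i$. Call the entries of class $i$ within one such interval an $i$-group. By repeated use of Lemma~\ref{lem:nest}, $\kappa(x)$ is at least the sum of $\kappa$ over all groups.

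The $i$-groups are separated by entries of class at most $i-2$, which exceed $y_{i-1}=y_i^{1/2}$. There are thus at most $1+y_i^{-1/2}$ of them, and those of mass below $y_i^{3/4}$ have total mass at most $2y_i^{1/4}$. For $i\ge2$, an $i$-group of mass $\mu\ge y_i^{3/4}$ has $\kappa\gtrsim2^{3i/2}\mu$, by Lemma~\ref{lem:K} and \eqref{eq:merge} with $r=1$ and $y=y_i$. Since $\sum_i2^{3i/2}y_i^{1/4}<\infty$ and $\kappa(x)\ge2/\pi$, we get $\kappa(x)\gtrsim\sum_j\varphi(x_j)$. Together with \eqref{eq:split} and homogeneity, this proves the next lemma.

\begin{lemma}\label{lem:weights}
For every nonnegative vector $x$ with $m$ entries,
\[
\sum_jx_j\psi\Big(\frac{|x|}{x_j}\Big)\ \lesssim\ \kappa(x)\ \lesssim\
\min\Big\{|x|\psi(m),\ \log\log(m+15)\sum_jx_j\psi\Big(\frac{|x|}{x_j}\Big)\Big\},
\]
where the sums run over the nonzero entries.
\end{lemma}

\section{Network analysis}\label{sec:net}

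In Subsection~\ref{ss:prelim} we pass from the slotted model to Brownian motions. Subsection~\ref{ss:dec} reduces the network to staircase problems, and Subsection~\ref{ss:mean} combines this reduction with Section~\ref{sec:street}.

\subsection{Preliminaries}\label{ss:prelim}

In this subsection the network is fixed, and $C'$ denotes constants that may depend on it, but not on $\delta$ or on time. Let $Q_v(n)$ be the number of vehicles in queue $v$, or traveling to it, at the end of cycle $n$. Let $U_v(n)\in[0,g_v]$ be the number of unused green slots of light $v$ in that cycle. By \eqref{eq:traffic},
\begin{equation}\label{eq:balance}
Q_v(n)-Q_v(n-1)=\xi_v(n)-\delta a_v+U_v(n)-\sum_up_{uv}U_u(n).
\end{equation}
Here $\xi_v(n)$ is the centered number of external arrivals, plus a term $\mathbf 1\{\text{sent to }v\}-p_{uv}$ for every departure from a queue $u$ in cycle $n$. The vectors $\xi(n)$ are martingale differences with fourth moments at most $C'$. Reveal the external arrivals of a cycle first, and then its routing decisions one by one. This shows that the conditional covariance of $\xi_v(n)$ and $\xi_w(n)$ is
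\begin{equation}\label{eq:cov}
(\rho^2\tau_v+\rho\delta a_v)\mathbf 1\{v=w\}
+\sum_u\big(g_u-\E[U_u(n)\mid\text{past}]\big)\,p_{uv}\big(\mathbf 1\{v=w\}-p_{uw}\big).
\end{equation}

The matrix $(q_{vu})$ is similar to the transpose of $P$, and its row sums are $1-a_v/g_v$. We can therefore define $z$ and $\zeta$ by
\[
z_v=Q_v/g_v+\sum_uq_{vu}z_u,\qquad \zeta_v=\xi_v/g_v+\sum_uq_{vu}\zeta_u .
\]
Then $\sum_vQ_v=\sum_vp_{v0}g_vz_v$, and \eqref{eq:balance} becomes
\[
z_v(n)-z_v(n-1)=\zeta_v(n)-\delta+U_v(n)/g_v .
\]
Start the network empty. Let $k+1$ be the last cycle up to $n$ in which $U_v$ is positive, with $k=0$ if there is none. Fewer than $g_v$ vehicles wait at $v$ when cycle $k$ ends, and boundedly many travel towards it. Hence $Q_v(k)\le C'$ and
\begin{equation}\label{eq:rec}
z_v(n)\le C'+\max_{0\le k\le n}\Big[\sum_{k<i\le n}(\zeta_v(i)-\delta)+\sum_uq_{vu}z_u(k)\Big].
\end{equation}

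The bracket in \eqref{eq:rec} is an average. With probability $q_{vu}$ we add $z_u(k)$, and with probability $a_v/g_v$ we add nothing. Move the maximum inside this average and iterate. The remainder vanishes because the powers of $(q_{vu})$ decay geometrically. For a route $\gamma=(v_1,\dots,v_l)$ of length $|\gamma|=l$, put
\[
\lambda(\gamma)=a_{v_1}p_{v_1v_2}\cdots p_{v_{l-1}v_l}\,p_{v_l0},\qquad
D_\gamma(n)=\max_{0\le k_0\le\dots\le k_l=n}\ \sum_{j=1}^l\ \sum_{k_{j-1}<i\le k_j}(\zeta_{v_j}(i)-\delta).
\]
Since $\lambda(\gamma)=p_{v_l0}g_{v_l}\,q_{v_lv_{l-1}}\cdots q_{v_2v_1}\,a_{v_1}/g_{v_1}$, the iteration gives
\begin{equation}\label{eq:routes}
\sum_vQ_v(n)\le\sum_\gamma\lambda(\gamma)\big(C'|\gamma|+D_\gamma(n)\big).
\end{equation}
Note that $\lambda(\gamma)$ is the flow along $\gamma$ at $\rho=1$, and that $\sum_\gamma\lambda(\gamma)|\gamma|^4<\infty$.

We now truncate the look-back period. Let $H=\lceil T/\delta^2\rceil$ with $T\ge1$, and let $D^H_\gamma(n)$ be the maximum above restricted to $k_0\ge n-H$. Let $\Delta(H)$ be the same restricted maximum with the terms $-\delta$ omitted. The inequalities of Doob and Burkholder give $\E\Delta(H)^4\le C'|\gamma|^4H^2$, for every $H$. Using $(x-y)^+\le x^4/y^3$, we find
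\begin{equation}\label{eq:tail}
\E\big[D_\gamma(n)-D_\gamma^H(n)\big]\le\sum_{i\ge0}\E\big(\Delta(2^{i+1}H)-\delta2^iH\big)^+\le\frac{C'|\gamma|^4}{\delta T}.
\end{equation}
In particular $\sup_n\E\sum_vQ_v(n)<\infty$. The Ces\`aro averages of the distributions of the countable chain are therefore tight, and converge in total variation to a stationary distribution with finite mean. The conditional mean of $D^H_\gamma(n)$ given the state at time $n-H$ is at most $C'|\gamma|\sqrt H$. By Fatou's lemma, \eqref{eq:routes} and \eqref{eq:tail} thus carry over to the steady state:
\begin{equation}\label{eq:stat}
\delta\sum_v\E Q_v\le C'\delta+C'/T+\sum_\gamma\lambda(\gamma)\,\delta\,\E D_\gamma^H(H).
\end{equation}
Also $|\E Q_v-\E[\bar X_v]|\le C'$, so that $\Tl$ and $\Tu$ can be computed from $Q$.

Taking steady-state means in \eqref{eq:balance} gives $\E U_v=\delta g_v$. Hence \eqref{eq:cov} converges in $L^1$, as $\delta\downarrow0$, to
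\[
\Gamma_{vv}=g_vI_v,\qquad \Gamma_{vw}=-\sum_ug_up_{uv}p_{uw}\quad(v\ne w).
\]
Convergence of the conditional covariances and bounded fourth moments suffice for the martingale functional central limit theorem \cite[Section~7.1]{ek}. So $\delta\sum_{i\le t/\delta^2}\xi(i)$ converges in distribution to a driftless Brownian motion $M(t)$ with covariance matrix $\Gamma$. By the moment bound, the means of functionals that are Lipschitz in the supremum norm on $[0,T]$ converge too.

Extend $M$ to negative times, define $W$ by $W_v=M_v/g_v+\sum_uq_{vu}W_u$, and put
\begin{equation}\label{eq:D}
\mathcal D_\gamma=\sup_{t_0\le\dots\le t_l\le0}\Big[\sum_{j=1}^l\big(W_{v_j}(t_j)-W_{v_j}(t_{j-1})\big)-|t_0|\Big].
\end{equation}
Letting $\delta\downarrow0$ in \eqref{eq:stat}, by dominated convergence, and then $T\to\infty$, we arrive at the following.

\begin{lemma}\label{lem:routes}
The steady state exists for every $\rho<1$ and satisfies $\E U_v=\delta g_v$. Moreover, $\Tu\le\sum_\gamma\lambda(\gamma)\,\E\mathcal D_\gamma$.
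\end{lemma}

We record two consequences of Assumption~\ref{a4}. By (iii), the $M_v$ along one street are uncorrelated, and so independent. Further, $g_vW_v=\sum_uh_uM_u$ with $h_u=(\Id-P)^{-1}_{uv}$, and $h-Ph$ is the indicator of $v$. By (i), (ii) and \eqref{eq:traffic},
\begin{align*}
\operatorname{Var}(g_vW_v(1))&=\sum_u\tau_uh_u^2+\sum_ug_u\Big(\sum_wp_{uw}h_w^2-(Ph)_u^2\Big)\\
&\le\Lambda\sum_ug_u\big(h_u^2-(Ph)_u^2\big)=\Lambda g_v(2h_v-1)\le2\Lambda^2g_v .
\end{align*}
Each $W_v(1)$ therefore has variance at most $\sigma^2:=2\Lambda^2/\min_ug_u$.

\subsection{Decomposition into street segments}\label{ss:dec}

\paragraph{Segments.} By Assumption~\ref{a4}(i),
\begin{equation}\label{eq:Ibounds}
\frac1\Lambda\Big(\frac{a_v}{g_v}+\sum_uq_{vu}(1-p_{uv})\Big)\le I_v\le\Lambda .
\end{equation}
For a through arc $u\to v$, put $\varepsilon_v=1-p_{uv}q_{vu}$. All other arcs into $v$ have probability at most $\frac12$, so the bracket in \eqref{eq:Ibounds} is at least $q_{vu}(1-p_{uv})+\frac12(1-q_{vu})\ge\frac12\varepsilon_v$. Thus $\varepsilon_v\le2\Lambda I_v$.

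There are at most $CS$ streets. Indeed, a street that is a path begins at a queue with either no incoming arc of probability above $\frac12$, or at least two. There are at most $N$ such arcs in total, so the queues of the second kind do not outnumber those of the first. Those of the first kind have $I_v\ge1/(2\Lambda)$. On a street that is a circuit, Assumption~\ref{a4}(ii) gives $\sum\varepsilon_v\ge1-\prod p_{uv}\ge1/\Lambda$, so that $\sum I_v\ge1/(2\Lambda^2)$.

Fix $\eta=1/r$, with $r\ge8\Lambda$ an integer. Cut every circuit open. Walk along each street, and begin a new \emph{segment} whenever the next queue would bring the sum of the $I_v$ in the current segment above $\eta$. For a segment $A$, whose queues we label $1,\dots,m_A$ in order, write
\[
\mu_A=\sum_{j\in A}I_j,\qquad\kappa_A=\kappa(I_1,\dots,I_{m_A}).
\]
Either $\mu_A\le\eta$, or $A$ is a single queue and $\mu_A\le\Lambda$. Two successive segments of a street have joint mass above $\eta$, so there are at most $CS/\eta$ segments. Since $g_j/g_{j-1}=p_{j-1,j}/q_{j,j-1}$, every segment satisfies
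\begin{equation}\label{eq:seg}
\sum_{j\ge2}\varepsilon_j\le2\Lambda\eta\le\tfrac14,\qquad \min_{j\in A}g_j\ge(1-2\Lambda\eta)\max_{j\in A}g_j .
\end{equation}

\paragraph{Lower bound.} Take a segment $A$ with $m$ queues, in steady state. Let $H=\lceil T/\delta^2\rceil$, now with any $T>0$, and put $\omega_j=p_{j,j+1}\cdots p_{m-1,m}$, with $\omega_m=1$. Choose any $0\le k_1\le\dots\le k_m\le H$. Sum \eqref{eq:balance} for queue $j$ over the cycles $k_j<i\le H$, multiply by $\omega_j$, and add over $j$.

For $j<m$, the term $\omega_jU_j(i)$ occurs with a plus sign for $i>k_j$. Through the arc $j\to j+1$ it occurs with a minus sign for $i>k_{j+1}$. The net contribution is nonnegative, as is that of the terms $\omega_mU_m(i)$. Dropping these and the $Q_j(k_j)$ gives
\[
\sum_jQ_j(H)\ge\max_{k_1\le\dots\le k_m}\sum_j\omega_j\sum_{k_j<i\le H}\xi_j(i)
-\sum_{i=1}^H\sum_j\omega_j\Big(\delta a_j+\sum_{u\ne j-1}p_{uj}U_u(i)\Big),
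\]
where for $j=1$ no $u$ is excluded. By Lemma~\ref{lem:routes} and \eqref{eq:traffic}, the mean of the last double sum telescopes to
\[
\delta H\Big(\omega_1g_1+\sum_{j\ge2}(\omega_jg_j-\omega_{j-1}g_{j-1})\Big)=\delta Hg_m .
\]
Multiply by $\delta$, take means and let $\delta\downarrow0$. The limiting processes $\omega_jM_j$ are independent, with variances
\[
\omega_j^2g_jI_j=g_mI_j\prod_{i>j}(1-\varepsilon_i)\ge(1-2\Lambda\eta)g_mI_j
\]
per unit of time. Their values at time $T$ have mean zero, and $-M$ has the same law as $M$. Therefore
\[
\liminf_{\delta\downarrow0}\ \delta\sum_{j\in A}\E Q_j\ge\sqrt{(1-2\Lambda\eta)\kappa_A\,g_mT}-g_mT .
\]
The supremum of the right-hand side over $T$ is $(1-2\Lambda\eta)\kappa_A/4$.

\paragraph{Upper bound.} We first bound the contribution of one segment to \eqref{eq:D}. Summation by parts gives
\[
\sum_{j=1}^m\big(W_j(t_j)-W_j(t_{j-1})\big)=W_m(t_m)-W_1(t_0)-\sum_{j=2}^m(W_j-W_{j-1})(t_{j-1}),
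\]
and
\[
W_j-W_{j-1}=\frac{M_j}{g_j}+\Big[\sum_{u\ne j-1}q_{ju}W_u-(1-q_{j,j-1})W_{j-1}\Big].
\]
The bracket is a Brownian motion whose standard deviation at time one is at most $2\varepsilon_j\sigma$. Maximize the two boundary terms and each bracket separately, and the terms $M_j/g_j$ jointly. By \eqref{eq:seg}, the expected maximum over $t_0\le\dots\le t_m$ in a fixed interval of length $h$ is at most
\begin{equation}\label{eq:run}
\sqrt h\,(\beta_A+3\sigma),\qquad\text{where }\ \beta_A^2=\kappa_A/\min_{j\in A}g_j .
\end{equation}
The same bound holds for any consecutive part of $A$, since the other queues can be given intervals of length zero.

Split a route $\gamma$ into its \emph{runs}, the maximal parts that follow consecutive queues of one segment. Let there be $n$ runs, in the segments $A_1,\dots,A_n$, which need not be distinct. Let $R(T)$ be the maximum of the sum in \eqref{eq:D}, without the term $-|t_0|$, over $-T\le t_0\le\dots\le t_l\le0$. Each such sum consists of increments over disjoint time intervals. Its variance is thus at most $\sigma^2T$, whatever the correlations between queues.

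Divide $[-T,0]$ into $rn$ equal cells, and record the cells of the $n+1$ times that delimit the runs. There are at most $2^{(r+1)n}$ possible records. For a given record the runs are confined to fixed intervals of total length at most $(1+\eta)T$. By \eqref{eq:run}, the Cauchy--Schwarz inequality and \eqref{eq:union},
\[
\frac{\E R(T)}{\sqrt T}\le\alpha:=\Big((1+\eta)\sum_{i=1}^n(\beta_{A_i}+3\sigma)^2\Big)^{1/2}+\sigma\sqrt{2(r+1)n}.
\]
Using $(x+y)^2\le(1+\eta)x^2+(1+r)y^2$ twice, we get $\alpha^2\le(1+\eta)^3\sum_i\beta_{A_i}^2+C_\eta n\sigma^2$.

Put $T_i=(1+\eta)^i\sigma^2$ for $i\ge0$. If $i$ is the first index with $|t_0|\le T_i$, then $|t_0|\ge(1-\eta)T_i-\sigma^2$. Hence
\[
\mathcal D_\gamma\le\sigma^2+\sup_{T\ge0}\big[\alpha\sqrt T-(1-2\eta)T\big]+\sum_{i\ge0}\big(R(T_i)-\E R(T_i)-\eta T_i\big)^+ .
\]
The supremum is $\alpha^2/(4(1-2\eta))$. By concentration, the $i$th term of the series has mean at most $(\sigma^2/\eta)\exp(-\eta^2T_i/(2\sigma^2))$. So
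\begin{equation}\label{eq:oneroute}
\E\mathcal D_\gamma\le\sum_{i=1}^n\big(\tfrac14(1+C\eta)\beta_{A_i}^2+C_\eta\sigma^2\big).
\end{equation}

Finally, sum \eqref{eq:oneroute} with the weights $\lambda(\gamma)$. The weighted number of runs in $A$ is the flow that enters its queues other than by its internal through arcs. By \eqref{eq:seg} this flow is
\[
g_1+\sum_{j\ge2}g_j(1-q_{j,j-1})\le(1+C\eta)\min_{j\in A}g_j .
\]
Moreover $\sigma^2g_j\le2\Lambda^3$, and there are at most $CS/\eta$ segments. With Lemma~\ref{lem:routes} and the lower bound, we have proved the following result.

\begin{theorem}\label{thm:segments}
Under Assumptions~\ref{a1}--\ref{a4}, let $1/\eta\ge8\Lambda$ be an integer and divide the streets into segments $A$ as above. Then
\[
\frac{1-2\Lambda\eta}{4}\sum_A\kappa_A\ \le\ \Tl\ \le\ \Tu\ \le\ \frac{1+C\eta}{4}\sum_A\kappa_A+C_\eta S .
\]
\end{theorem}

\subsection{Mean total queue length}\label{ss:mean}

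Take $\eta=1/\lceil8\Lambda\rceil$. Since $\sum_A\kappa_A\ge2S/\pi$, Theorem~\ref{thm:segments} gives
\begin{equation}\label{eq:order}
\Tl\asymp\Tu\asymp\sum_A\kappa_A .
\end{equation}
We now apply Lemma~\ref{lem:weights} to each segment. From $\psi(1/I_j)\lesssim\psi(\mu_A/I_j)+\psi(1/\mu_A)$ we get
\[
\sum_{j\in A}\varphi(I_j)\lesssim\kappa_A+\varphi(\mu_A)\lesssim\kappa_A+1 .
\]
There are at most $CS$ segments, so $\sum_v\varphi(I_v)\lesssim\sum_A\kappa_A$. In the other direction, $\mu_A\le\Lambda$ gives
\[
\kappa_A\lesssim\log\log(N+15)\sum_{j\in A}\varphi(I_j)\qquad\text{and}\qquad\kappa_A\lesssim\mu_A\psi(m_A/\mu_A).
\]
Segments of mass zero can be ignored. By concavity of $\psi$, the last bounds sum to at most $S\psi(N/S)=N\varphi(\bar I)$. This establishes the first main theorem.

\begin{theorem}\label{thm:order}
Let $\varphi(x)=x\log^{3/2}(\ee+1/x)$. For every network that satisfies Assumptions~\ref{a1}--\ref{a4},
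\[
\sum_v\varphi(I_v)\ \lesssim\ \Tl\ \le\ \Tu\ \lesssim\ \min\Big\{N\varphi(\bar I),\ \log\log(N+15)\sum_v\varphi(I_v)\Big\},
\]
with constants that depend on $\Lambda$ only.
\end{theorem}

When $\bar I$ is small, the term $C_\eta S$ in Theorem~\ref{thm:segments} can become negligible. Consider a sequence of networks with the same $\Lambda$ such that, for a fixed $L$,
\begin{equation}\label{eq:small}
\bar I\to0\qquad\text{and}\qquad\sum_{v:\,I_v>L\bar I}I_v=o(S).
\end{equation}
Put $m=\lceil1/\bar I\rceil$ and fix $\eta=1/r$.

A segment with $m_A\le m$ has $\kappa_A\le(1+\eta+o(1))\mu_AK(m)$, by \eqref{eq:split} and Lemma~\ref{lem:K}. A longer segment has $\mu_A\le\eta$, and so $\kappa_A\lesssim\eta\psi(m_A)\le\eta\psi(m)m_A/m$ by concavity. The longer segments together thus contribute at most $C\eta SK(m)$.

For the lower bound, delete the entries $I_v>L\bar I$, which costs mass $o(S)$. Let $\mu_A'$ be the remaining mass of $A$. The segments with $\mu'_A<\eta^2$ have total remaining mass at most $C\eta S$. To each other segment apply \eqref{eq:merge} with $y=L\bar I$. There $l/m$ stays in a compact subset of $(0,\infty)$, so Lemma~\ref{lem:K} gives $\kappa_A\ge(1-\eta-o(1))\mu_A'K(m)$, uniformly in $A$.

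Thus $|\sum_A\kappa_A-SK(m)|\le(C\eta+o(1))SK(m)$. Since $K(m)\to\infty$ and $\eta$ can be taken arbitrarily small, Theorem~\ref{thm:segments} yields the second main theorem.

\begin{theorem}\label{thm:sharp}
For every sequence of networks that satisfies \eqref{eq:small}, and Assumptions~\ref{a1}--\ref{a4} with a common $\Lambda$,
\[
\Tl\ \sim\ \Tu\ \sim\ \frac14\,K(\lceil1/\bar I\rceil)\sum_vI_v .
\]
The sequence $K(m)\asymp(\log m)^{3/2}$ is given by \eqref{eq:kappa} and does not depend on the networks.
\end{theorem}

\begin{remark}
For acyclic networks, decomposition into isolated intersections gives the heavy-traffic value $S/2$; see Appendix~\ref{app:dec}. By Theorem~\ref{thm:order} this is correct within a constant factor whenever $\bar I$ is bounded away from zero, whatever the size of the network. Under \eqref{eq:small} it is too small by a factor that is asymptotic to $K(\lceil1/\bar I\rceil)/2$, and so tends to infinity.
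\end{remark}

\begin{remark}
The degrees of saturation need only be comparable for Theorem~\ref{thm:order}. Suppose that potential arrivals at $v$ take place with probability $1-b_v\delta$, where $0<b_-\le b_v\le b_+$, and scale the queues by $\delta$. The drift in \eqref{eq:rec} is then at most $-b_-\delta$, and $\E U_v\le b_+\delta g_v$. The same proof gives Theorem~\ref{thm:segments} with the lower bound divided by $b_+$ and the upper bound by $b_-$.
\end{remark}

\subsection{Two example networks}

In the arterial of Subsection~\ref{ss:example}, let $p_{v,v+1}=1-1/\ell$ with $\ell\ge3$ an integer, and take Poisson input with $a_1=g$ and $a_v=g/\ell$ for $v\ge2$. Then $\Lambda=1$, $I_1=1$ and $I_v=2/\ell-1/\ell^2$ for $v\ge2$. Condition \eqref{eq:small} holds when $\ell\to\infty$ and $N/\ell\to\infty$. By Theorem~\ref{thm:sharp} and Lemma~\ref{lem:K},
\[
\Tl\sim\Tu\sim\frac{N}{2}\cdot\frac{K(\ell)}{\ell}.
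\]
An isolated light has the value $\frac12$, so the heavy-traffic filtering factor is $K(\ell)/\ell$. The total inflow at $\rho=1$ is asymptotic to $Ng/\ell$ per cycle. Little's law therefore gives, with $\rho\uparrow1$ taken first,
\[
\frac{\text{mean delay of a trip along the arterial}}{\text{mean delay at one isolated light}}\ \sim\ K(\ell)\ \asymp\ (\log\ell)^{3/2}.
\]
Treating all lights as isolated with Poisson input gives $\ell$ for this ratio, and decomposition gives $2$.

Nothing changes in these asymptotics if $g<c$ are fixed, the first light has Bernoulli arrivals, and side traffic joins during red. In that case at most one vehicle arrives per green slot, so the result also holds under the FCTL rule of \cite{bvl}.

Our second example has loops. Take an $n\times n$ grid on a torus, with an eastbound and a northbound queue at each intersection and equal green times $g$. A vehicle goes straight with probability $1-2\epsilon$, turns with probability $\epsilon$ and leaves with probability $\epsilon$, where $\epsilon<\frac14$. Every queue has Poisson input with $a_v=\epsilon g$. The streets are the rows and the columns, and there are no shortcuts. For $n\ge1/\epsilon$ a return has probability at most $(1-\epsilon)^n<\frac12$, so $\Lambda=2$ suffices. Here $I_v=4\epsilon-5\epsilon^2$. As $\epsilon\to0$, both $\Tl/N$ and $\Tu/N$ are asymptotic to $\epsilon K(\lceil1/\epsilon\rceil)$, uniformly in $n\ge1/\epsilon$.

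\section{Conclusions}\label{sec:concl}

In a regular, equally saturated network of single-lane queues, the heavy-traffic delay is determined up to a constant factor by a sum over street segments. Up to a further factor $\log\log N$ it can be read off from the local quantities $I_v$. When these are small and of a common order, the segment decomposition is asymptotically exact and the layout of the network drops out. Vehicles that turn in and out at many different lights then cause more delay than the same variance at a single light would, by a factor of order $\log^{3/2}(1/\bar I)$. Decomposition with independent cycles misses this factor.

All results take $\rho\uparrow1$ first, which is why offsets play no role. At fixed load we expect the logarithm to stop growing once $1/\bar I$ exceeds about $1/(1-\rho)$, in line with the results for hashing \cite{bk} and slotted rings \cite{ckl}, but we have not proved this. Nor have we treated spillback, or several vehicles crossing in one slot. The convergence of $K(m)/(\log m)^{3/2}$ is also not addressed here; limits of this kind for related variational problems are obtained in \cite{cop,opw}.

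\appendix

\section{Proof of Lemma~\ref{lem:K}}\label{app:K}

For $s\in[0,1]^m$, let $F(s)=m^{-1/2}\sum_jB_j(s_j)$. The variance of $F(s)-F(s')$ is the distance $d(s,s')=m^{-1}\sum_j|s_j-s_j'|$.

\paragraph{Lower bound.} We use recursive midpoint displacement, as in \cite{bk,shor}. Fix $\theta\in(0,1]$. Let $f_\pm$ be the piecewise linear functions through $(0,0)$, $(\frac12,\frac12(1\pm\theta))$ and $(1,1)$. We define sets $\mathcal T_n$ of nondecreasing vectors of length $m=100^n$, starting from $\mathcal T_0=\{\frac12\}$. A vector in $\mathcal T_n^\pm$ consists of $100$ blocks. Block $i$ is any vector of $\mathcal T_{n-1}$, mapped affinely from $[0,1]$ to $[f_\pm(\frac{i-1}{100}),f_\pm(\frac i{100})]$. Put $\mathcal T_n=\mathcal T_n^+\cup\mathcal T_n^-$ and $G_n=\E\max_{\mathcal T_n}F$.

Let $u_j=(j-\frac12)/m$. For $n\ge1$ we have $d(f_\pm(u),u)=\theta/4$ and $d(f_+(u),f_-(u))=\theta/2$. By induction, $\mathcal T_n^\pm$ lies within distance $\theta/200$ of $f_\pm(u)$, and $\mathcal T_n$ lies within distance $\theta/2$ of $u$. Hence $Z_\pm=\max_{\mathcal T_n^\pm}F-F(f_\pm(u))$ has variance at most $\theta/200$. By scaling,
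\[
\E Z_\pm=\tfrac12\big(\sqrt{1+\theta}+\sqrt{1-\theta}\big)G_{n-1}\ge(1-\theta^2/2)G_{n-1}.
\]
Since $\E\max_\pm F(f_\pm(u))=\sqrt{\theta/(4\pi)}$, it follows that
\[
G_n\ge(1-\theta^2/2)G_{n-1}+\sqrt{\theta/(4\pi)}-2\sqrt{\theta/200}\ge(1-\theta^2/2)G_{n-1}+\sqrt\theta/8 .
\]
Running $n$ steps with $\theta=n^{-1/2}$ gives $\sqrt{K(100^n)}\ge n^{3/4}/16$. As $mK(m)$ is nondecreasing and $K(m)\ge2/\pi$, we obtain $K(m)\gtrsim\psi(m)$.

\paragraph{Upper bound.} Write $\beta=\sqrt{K(m)}$. We show that
\begin{equation}\label{eq:double}
\sqrt{K(2m)}\le\beta+C\beta^{-1/3}.
\end{equation}
We use the ordering of maximizers, which also plays a central role in \cite{opw}, and the Maurey--Pisier inequality \cite[Theorem~2.2]{pisier}. The latter states that
\[
\E\,\Phi\big(f(G)-\E f(G)\big)\le\E\,\Phi\big(\tfrac\pi2\,Df(G)\,G'\big)
\]
for independent standard Gaussian vectors $G,G'$, a vector-valued Lipschitz map $f$ and a convex function $\Phi$.

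Take $F$ with $2m$ terms. By continuity it suffices to prove the bound, uniformly, when all times are restricted to a dyadic grid. Maximizers are then almost surely unique. For a grid point $y$, let $s(y)$ maximize $F$ over the nondecreasing vectors whose first $m$ coordinates lie in $[0,y]$ and whose last $m$ coordinates lie in $[y,1]$. The overall maximum is $\max_yF(s(y))$, and
\[
\E F(s(y))\le\beta\,\frac{\sqrt y+\sqrt{1-y}}{\sqrt2}\le\beta-\frac\beta2\Big(y-\frac12\Big)^2 .
\]

The maximizer for either half increases coordinatewise with both endpoints of its time interval. Indeed, replacing two vectors by their coordinatewise minimum and maximum preserves the sum of their values. Shifting both endpoints by $h$ shifts the mean of each coordinate by $h$. Therefore
\[
s_j(y)\le s_j(y+h)\qquad\text{and}\qquad\E[s_j(y+h)-s_j(y)]\le h .
\]

Let $F'$ be an independent copy of $F$, and put $Z(y)=F'(s(y))-F'(s(\frac12))$. Apply the Maurey--Pisier inequality to $f=(F(s(y)))_y$ and $\Phi(z)=\max_y[z_y+\E F(s(y))]$. As $\E F'(s(\frac12))=0$, we get
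\[
\E\max_yF(s(y))\le\beta+\E\max_y\Big[\frac\pi2Z(y)-\frac\beta2\Big(y-\frac12\Big)^2\Big].
\]
Given $F$, the process $Z$ has independent centered increments as $y$ moves away from $\frac12$ in either direction. By Doob's inequality, $V(h)=\frac\pi2\max_{|y-1/2|\le h}|Z(y)|$ satisfies $\E V(h)^2\le Ch$. Using $(x-y)^+\le x^2/y$, we bound the last expected maximum by
\[
\E V(h)+\sum_{i\ge0}\E\Big(V(2^{i+1}h)-\frac\beta24^ih^2\Big)^+\le C\sqrt h+\frac{C}{\beta h}.
\]
The choice $h=\beta^{-2/3}$ proves \eqref{eq:double}. Since $\beta^2\ge2/\pi$, this implies $K(2m)^{2/3}\le K(m)^{2/3}+C$. Hence $K(m)\lesssim\psi(m)$ for powers of two, and then for all $m$ by the monotonicity of $mK(m)$.

\paragraph{Slow variation.} By \eqref{eq:double} and $K(m)\to\infty$, we have $K(2^im)\le(1+o(1))K(m)$ for every fixed $i$. Let $m'\le Lm$, $2^i>L$ and $l=\lfloor2^im/m'\rfloor$. Then
\[
2^imK(2^im)\ge lm'K(lm')\ge(2^i-L)\,mK(m').
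\]
Letting $m\to\infty$ and then $i\to\infty$ gives $\limsup K(m')/K(m)\le1$. Interchanging $m$ and $m'$ completes the proof. \qed

\section{Decomposition into isolated intersections}\label{app:dec}

For an acyclic network, the method of \cite{bvl} applied to our model treats the queues in topological order. Queue $v$ receives its external input and an independent stream from each upstream queue $u$. The cycles of this stream are i.i.d.\ copies of one steady-state output cycle of $u$, thinned with probability $p_{uv}$ and shifted modulo $c$ by the travel time.

By induction, the output of $u$ per cycle has mean $\rho g_u$. It never exceeds $g_u$, so it tends to $g_u$ in probability as $\rho\uparrow1$. The input $Y$ of queue $v$ per cycle therefore has mean $\rho g_v$, and its variance tends to $g_vI_v$.

The queue length at the end of a cycle is the largest excess of arrivals over green slots in a period that ends at that moment. Restricting the period to whole cycles changes this by at most $g_v$. It gives the stationary solution $X$ of the recursion $X'=(X+Y-g_v)^+$, which has a finite second moment. Write $X'-U=X+Y-g_v$, where $0\le U\le g_v$, $X'U=0$ and $\E U=\delta g_v$. Squaring and taking means yields
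\[
2\delta g_v\,\E X=\E(Y-g_v)^2-\E U^2\ \longrightarrow\ g_vI_v ,
\]
because $\E U^2\le\delta g_v^2$. So the method assigns the heavy-traffic value $I_v/2$ to queue $v$, and $S/2$ to the network. For a single queue with Poisson input the calculation is exact and gives $\frac12$.

\begin{thebibliography}{99}
\small

\bibitem{bkk} M.A. Bender, B.C. Kuszmaul and W. Kuszmaul. Linear probing revisited: tombstones mark the demise of primary clustering. In \emph{Proceedings of FOCS}, 2021.

\bibitem{bvl} M.A.A. Boon and J.S.H. van Leeuwaarden. Networks of fixed-cycle intersections. arXiv:1611.02947, 2016.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bk} M. Braverman and W. Kuszmaul. Tight analyses of ordered and unordered linear probing. arXiv:2501.11582, 2025.

\bibitem{cop} X. Cheng, F. Otto and M. Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726, 2026.

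\bibitem{ckl} E.G. Coffman, N. Kahale and F.T. Leighton. Processor-ring communication: a tight asymptotic bound on packet waiting times. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem{darroch} J.N. Darroch. On the traffic-light queue. \emph{Annals of Mathematical Statistics}, 35:380--388, 1964.

\bibitem{ek} S.N. Ethier and T.G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{gz} D. Gamarnik and A. Zeevi. Validity of heavy traffic steady-state approximations in generalized Jackson networks. \emph{Annals of Applied Probability}, 16:56--90, 2006.

\bibitem{gw} P.W. Glynn and W. Whitt. Departures from many queues in series. \emph{Annals of Applied Probability}, 1:546--572, 1991.

\bibitem{hw} J.M. Harrison and R.J. Williams. Brownian models of open queueing networks with homogeneous customer populations. \emph{Stochastics}, 22:77--115, 1987.

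\bibitem{vl} J.S.H. van Leeuwaarden. Delay analysis for the fixed-cycle traffic-light queue. \emph{Transportation Science}, 40:189--199, 2006.

\bibitem{ls} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9:161--187, 1989.

\bibitem{newell} G.F. Newell. Stochastic delays on signalized arterial highways. In M. Koshi, editor, \emph{Transportation and Traffic Theory}. Elsevier, 1990.

\bibitem{opw} F. Otto, M. Palmieri and C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.

\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\bibitem{rt} W.T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. \emph{Transactions of the American Mathematical Society}, 307:109--125, 1988.

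\bibitem{shor} P.W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6:179--200, 1986.

\bibitem{hcm} Transportation Research Board. \emph{Highway Capacity Manual}. Washington, DC, 2010.

\bibitem{webster} F.V. Webster. \emph{Traffic Signal Settings}. Road Research Technical Paper 39. HMSO, 1958.

\bibitem{whitt} W. Whitt. The queueing network analyzer. \emph{Bell System Technical Journal}, 62:2779--2815, 1983.

\end{thebibliography}

\end{document}
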